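# On the Price of Selfish Link Direction in Full-Duplex Aloha Networks

Claude

*Autonomous unpublished manuscript*

*Abstract*— In the full-duplex Aloha game of Munari, Douros and Mähönen, a half-duplex link costs the same in both directions, so prices cannot decide which of its nodes transmits. We bound the throughput lost for this reason at the best Nash equilibrium, when each node pair may be given its own tariff. The model has Rayleigh fading, a common noise factor, any number of pairs and arbitrary reciprocal mean gains. With equal powers and equal direct gains, the loss is a factor below 3.86, regardless of size and topology. For schedules whose losses to cross-pair interference vanish, the fraction that can be guaranteed tends to exactly 2/3. With unequal links, the worst-case loss is $\Theta(1+\log\Delta)$, where $\Delta$ is the spread of squared power times direct gain. Consequently, in noiseless networks the square-root rule is the only power law with bounded loss.

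## I. INTRODUCTION

Two terminals capable of in-band full-duplex (FD) can wait, send in half-duplex (HD) in either direction, or send both ways at once. Munari, Douros and Mähönen [1] studied the resulting game for two pairs on a rectangle. They proved that suitable costs turn the best symmetric access policy into a mixed Nash equilibrium (MNE). Their tariffs charge the two HD directions equally, as is natural for a cost based on energy or airtime. A selfish pair then places its receiver at its less interfered end, which leaves the transmitter at the end more strongly coupled to the other transmitters. How much throughput can this cost in a general network, once prices are chosen as well as possible?

This article answers the question up to absolute constants, and sharply for reliable schedules. Nothing is lost when the rectangle of [1] is extended to any number of pairs, but shearing it can already put the optimum out of reach. For arbitrary reciprocal gains, equal links and per-pair tariffs, we prove that some pure equilibrium retains more than a quarter of the optimum. The guarantee rises to a sharp 2/3 for schedules with vanishing interference losses. For unequal links we give matching logarithmic bounds. Finally, two fixed price levels achieve the same order, whereas a single common tariff can lose a factor linear in the number of pairs.

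Besides [1], a two-pair game with idle, HD and FD actions appears in [2]. Link directions are optimised centrally in [3] and through a game in [4], in both cases with numerical evaluation. The closest worst-case guarantees concern the capacity game of [5]. For uniform power, a constant factor is known in every metric space [6], and it carries over to Rayleigh fading [7]. Those results cover all no-regret outcomes under a single price, but they fix the direction of each link and rely on the triangle inequality. Here the players choose their directions and only reciprocity is assumed. Theorem 4 shows that a constant guarantee then requires both selecting the equilibrium and treating pairs differently. Square-root power is known from bidirectional scheduling [8], [9], where incentives play no role. Our proofs borrow three standard tools: potentials for symmetric interactions (see [10]), the grouping of links into nearly equal classes (as in [6]), and sampling and vertex-deletion arguments (see [11]).

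## II. SYSTEM MODEL AND PRELIMINARIES

Consider $n$ pairs $\mathcal P_i=(A_i,B_i)$, and write $\bar v$ for the mate of node $v$. In each slot, every pair independently draws an action from $\{w,t_A,t_B,t_{fd}\}$: wait, send from $A_i$, send from $B_i$, or send from both. A *profile* assigns a distribution over actions to each pair. An *edge* is a set of two nodes from different pairs.

Both nodes of $\mathcal P_i$ use power $P_i$, and the mean gain between them is $g_i$. Each edge has an arbitrary mean gain $g_{uv}=g_{vu}\ge0$. As in [1], links undergo independent Rayleigh fading, and decoding requires a signal to noise and interference ratio above $\theta$.

Averaging over the fading, the success probability factorises as follows.

- Noise contributes a factor $\varphi$, which we assume common to all pairs. This holds in [1] and in every noiseless network. Rescaling throughputs and prices, we set $\varphi=1$.
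- Self-interference contributes a factor $\beta_i\in[1/2,1]$ in FD mode.
- A transmitter $u\in\mathcal P_j$ contributes, at a node $v\in\mathcal P_i$ with $i\ne j$, the factor

$$\iota(u,v)=\frac1{1+\sigma_{uv}/h_i},\qquad \sigma_{uv}:=\theta P_iP_jg_{uv},\quad h_i:=P_i^2g_i. \tag{1}$$

Any symmetric nonnegative $\sigma$ can be realised by a choice of gains. Let

$$\Delta:=\max_i h_i/\min_i h_i,\qquad L:=1+\lfloor\log_2\Delta\rfloor .$$

Equal powers and equal direct gains, as in [1], give $\Delta=1$.

The *weight* from $u$ to $v$ is $\omega(u,v):=-\ln\iota(u,v)$. The *load* on $v$ from a node set $Y$ is the sum of $\omega(u,v)$ over $u\in Y\setminus\{v,\bar v\}$. Unless otherwise stated, $Y$ is the set of transmitters. Since $\ln(1+\Delta x)\le\Delta\ln(1+x)$, reciprocity gives

$$\omega(u,v)\le\Delta\,\omega(v,u). \tag{2}$$

We split the pairs into at most $L$ *classes* according to $\lfloor\log_2(h_i/\min_j h_j)\rfloor$. Within a class, (2) holds with 2 in place of $\Delta$.

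Let $p(v)$ be the expectation of $e^{-\text{load on }v}$ over the actions of the other pairs. An HD link towards $v$ has throughput $p(v)$, and an FD link has throughput $\beta_i[p(A_i)+p(B_i)]$. A *tariff* gives each pair two costs $c_{hd,i},c_{fd,i}\ge0$. Waiting is free, and utility is throughput minus cost. The tariff is *proportional* if $c_{fd,i}=2\beta_ic_{hd,i}$ for all $i$, the relation identified in [1].

Let $\mathcal T$ be the aggregate throughput and $\mathcal T^*$ its maximum, which some pure profile attains. Unlike [1], we impose no symmetry or fairness constraint on profiles, and a MNE may be pure. We define the *price of direction* as

$$\mathrm{PoD}:=\frac{\mathcal T^*}{\sup\{\mathcal T(\boldsymbol\pi):\ \boldsymbol\pi\text{ is a MNE for some tariff}\}} .$$

If $t_A$ and $t_B$ could be priced separately, any pure profile could be enforced. The PoD thus isolates the effect of charging them equally.

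*Lemma 1:* (a) In any MNE, a pair uses HD towards $v$ only if $p(v)\ge p(\bar v)$.

(b) A profile is a MNE for some proportional tariff if each pair does one of the following:

1. it always waits;
2. it always uses HD towards a node $v$ with $p(v)\ge p(\bar v)$;
3. it uses only actions that maximise its own throughput.

*Proof:* Part (a) holds because both directions cost the same. For (b), take $c_{hd,i}=1$ in case 1 and $c_{hd,i}=0$ in case 3. In case 2, take $c_{hd,i}=[p(v)+p(\bar v)]/2$. Then $w$ and $t_{fd}$ have utility zero, the chosen direction has nonnegative utility, and the other has nonpositive utility. ∎

We use two consequences repeatedly.

First, fix the actions of some pairs, and let the others play an equilibrium of the resulting zero-cost game, which exists by Nash's theorem [12]. We say that these other pairs are *left free*. They satisfy case 3.

Second, call a network *one-sided* if $\omega(u,A_i)>\omega(u,B_i)$ for all $i$ and all $u\notin\mathcal P_i$. By (a), in any MNE of such a network, either at most one pair ever transmits or no pair uses $t_B$.

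## III. EFFICIENCY OF MIXED NASH EQUILIBRIA

We begin with the topology of [1], extended to any number of pairs.

*Theorem 1:* Let $A_i=(0,y_i)$ and $B_i=(r,y_i)$ with distinct $y_i$, equal powers and path-loss exponent $\alpha>0$. Then some pure equilibrium of a proportional tariff attains $\mathcal T^*$.

*Proof:* Take an optimal pure profile and change every HD action to $t_A$. The load on each $B_i$ is now at most the former load on either node of $\mathcal P_i$, and the sum of the two loads is unchanged. Hence no HD pair loses throughput. By convexity of $e^{-x}$, no FD pair does either.

The new profile is therefore optimal, and its HD pairs satisfy case 2 of Lemma 1. Its FD pairs satisfy case 3, since a profitable switch to HD would hurt nobody and would contradict optimality. ∎

This conclusion depends on the geometry. Place the nodes at $A_1=(0,0)$, $B_1=(1,0)$, $A_2=(0.6,1.5)$ and $B_2=(1.6,1.5)$, with $\alpha=\theta=4$ and $\beta_i=0.7$. Then

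$$\iota(A_1,A_2)=\iota(B_1,B_2)\approx0.630,\quad \iota(B_1,A_2)\approx0.592,\quad \iota(A_1,B_2)\approx0.853 .$$

The profiles $(t_A,t_A)$ and $(t_B,t_B)$ yield about $1.445$, and every other pure profile yields less than $1.42$. These two are thus the only optima, even among mixed profiles. In each of them, one pair receives with probability $0.592$ while its other end offers $0.630$. By Lemma 1(a), no tariff sustains either.

### A. On Arbitrary Topologies

Although the optimum may be out of reach, reciprocity limits the loss.

*Theorem 2:* (a) If $\Delta=1$, some pure equilibrium of a proportional tariff has throughput at least $2\mathcal T^*/(5+e)$. In particular, $\mathrm{PoD}<3.86$.

(b) In every network, some MNE of a proportional tariff has throughput at least $\mathcal T^*/(10L)$.

(c) For every $L$ there is a network with $L$ pairs and $\Delta=2^{L-1}$ in which $\mathrm{PoD}\ge L/30$, whatever the $\beta_i$.

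*Proof:* For (a) and (b), we prune an optimal profile until it is an equilibrium, and then build further equilibria from the discarded pairs. Let $E$ be the largest throughput among the finitely many equilibria constructed below.

*Step 1: pruning.* Take an optimal pure profile with transmitter set $X$. Write $e^{-x_i}$ for the throughput of each active pair. As long as some transmitting node $v$ has $p(v)$ larger than the current throughput of its pair, switch $v$ off. An HD pair thereby falls silent, and an FD pair becomes an HD link towards $v$. The throughput of a pair never decreases until it falls silent.

When the process stops, HD pairs satisfy case 2 of Lemma 1 and FD pairs satisfy case 3. Writing $D$ for the set of silenced pairs, we obtain

$$\mathcal T^*\le E+\sum_{i\in D}e^{-x_i}. \tag{3}$$

Now orient every edge between pairs of $D$ that has an endpoint in $X$. If both endpoints lie in $X$, orient it towards the one switched off first. Otherwise, orient it towards the endpoint outside $X$. An edge oriented from $u$ to $v$ has weight $\omega(u,v)$.

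Let $v\in\mathcal P_i$ with $i\in D$. If $v\notin X$, it was an HD receiver, and its load from $X$ is $x_i$. If $v\in X$, then $p(v)>e^{-x_i}$ when it was switched off, so its load from the nodes still transmitting was below $x_i$. Hence $x_i>0$, and

$$\text{the oriented edges entering }\mathcal P_i\text{ weigh at most }2x_i\text{ in total}. \tag{4}$$

*Step 2: equilibria among the discarded pairs.* Let $S\subseteq D$ lie within one class, and let $Z(S)$ be the total weight of the oriented edges inside $S$. Set $\rho=1$ for (a) and $\rho=3$ for (b). We claim that

$$E\ge\big(2|S|-\rho Z(S)\big)/e. \tag{5}$$

Silence all pairs outside $S$, and mark one node of $X$ in each pair of $S$. Every edge inside $S$ with a marked endpoint has been oriented. We use the tangent bound $e^{-z}\ge(2-z)/e$.

For (b), leave the pairs of $S$ free. Let $z_i$ be the load on the marked node of $\mathcal P_i$ from all nodes of $S$. By (2) within a class, $\sum_i z_i\le3Z(S)$. Each pair can secure $e^{-z_i}$ by receiving at its marked node, which gives (5).

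For (a), the weights are symmetric. Let $W(Y)$ be the total weight of the edges inside a node set $Y$, and let $V$ be the set of all nodes of $S$. Among the sets containing exactly one node of each pair of $S$, choose $Y$ to maximise $W$, and let its nodes transmit.

Exchanging $v\in Y$ for $\bar v$ changes $W(Y)$ by the load on $\bar v$ minus the load on $v$. This change is nonpositive, so every pair of $S$ satisfies case 2 of Lemma 1. If $Y_0$ is the set of unmarked nodes, the loads on the receivers sum to at most

$$W(V)-W(Y)\le W(V)-W(Y_0)\le Z(S).$$

This gives (5) with a pure equilibrium.

*Step 3: sampling.* Let $D'$ be the part of $D$ in one class, and let $F(s):=\sum_{i\in D'}(s-x_i)^+$. For $s\ge1$, form $S$ by keeping each $i\in D'$ with $x_i<s$ independently with probability $q=1/(\rho s)$. Taking expectations in (5) and using (4),

$$E\ge\frac1e\sum_{i\in D',\,x_i<s}\big(2q-2\rho q^2x_i\big)=\frac{2F(s)}{e\rho s^2}.$$

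For $0\le s\le1$ we have $F(s)\le sF(1)$. Therefore

$$\sum_{i\in D'}e^{-x_i}=\int_0^\infty e^{-s}F(s)\,ds\le\frac{e\rho E}2\left(\int_0^1se^{-s}ds+\int_1^\infty s^2e^{-s}ds\right)=\frac{\rho(e+3)}2E .$$

Sum over the classes and insert the result in (3). If $\Delta=1$, we get $\mathcal T^*\le(5+e)E/2$. In general, $\mathcal T^*\le(1+8.6L)E\le10LE$.

*Step 4: the lower bound.* Take $n=L$ and $h_i=2^i$. For $i\neq j$, set

$$\sigma_{A_iA_j}=2^n,\qquad \sigma_{A_iB_j}=2^{\,i-|i-j|},\qquad \sigma_{B_iB_j}=0 .$$

If all pairs play $t_B$, the load on $A_i$ is at most $\sum_{j\ne i}2^{-|i-j|}<2$. Thus $\mathcal T^*\ge ne^{-2}$.

The network is one-sided. A MNE in which at most one pair transmits has $\mathcal T\le2$. In any other MNE, $A_i$ transmits whenever $\mathcal P_i$ is active. By (1), this at least halves the success probability at both nodes of every $\mathcal P_j$ with $j<i$. Listing the active pairs of a slot by decreasing index gives $\mathcal T\le2(1+\frac12+\frac14+\cdots)=4$. Hence $\mathrm{PoD}\ge L/(4e^2)>L/30$. ∎

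The guarantees use only proportional tariffs, while the lower bound holds for all tariffs. The proportionality rule of [1] thus does not affect the worst-case order. The theorem also singles out one power control rule.

*Corollary 1:* Consider noiseless networks with $P_i=g_i^{-a}$ for a fixed real $a$. The PoD is bounded over all reciprocal gains if and only if $a=1/2$.

*Proof:* Here $h_i=g_i^{1-2a}$. For $a=1/2$ we have $\Delta=1$. For any other $a$, the direct gains $g_i=2^{i/(1-2a)}$ realise the networks of Step 4. ∎

### B. On Reliable Schedules

When little traffic is lost to interference between pairs, the constant can be found exactly. For a given profile, let $\mathcal T_0$ be its *nominal* throughput, obtained by setting all cross gains to zero. Define its *interference loss* $\varepsilon$ by $\mathcal T=(1-\varepsilon)\mathcal T_0$.

*Theorem 3:* (a) For every profile and every integer $k\ge1$, some MNE of a proportional tariff has throughput at least

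$$\frac23\Big(1-\frac1k-5\varepsilon(2+\Delta)^{2k}\Big)\mathcal T_0 . \tag{6}$$

For fixed $\Delta$ and $\varepsilon\to0$, a fraction $2/3-O(1/\log(1/\varepsilon))$ is thus retained, uniformly over all networks.

(b) For every $m\ge2$, there is a network with $\Delta=1$ and a profile with $\mathcal T_0=3m$ and $\varepsilon\le2/m$, such that every MNE of every tariff has $\mathcal T\le2m+6$, whatever the $\beta_i$. Hence $2/3$ cannot be improved.

*Proof:* (a) Expression (6) is linear in $(\mathcal T_0,\mathcal T)$, so it suffices to treat pure profiles. We construct three equilibria such that almost every active pair is served in two of them.

*Preparation.* Let $\Lambda$ be the sum of $1-p(v)$ over all receiving nodes. Since $\beta_i\ge1/2$, we have $\Lambda\le2\varepsilon\mathcal T_0$. Discard the silent pairs and those having a receiver with $p(v)<1/2$. There are at most $2\Lambda$ of the latter, so the nominal throughput falls by at most $4\Lambda$. Because $-\ln p\le2(1-p)$ for $p\ge1/2$, the loads on the remaining receivers sum to at most $2\Lambda$.

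Let $X_1$ and $X_2$ be the transmitters and the receivers of the remaining HD pairs. Both sets have the same size $\mu\le\mathcal T_0$. We maintain a node set $Q$, which initially consists of the nodes of the remaining FD pairs.

An edge between remaining pairs is *heavy* if it lies inside $X_1\setminus Q$ or inside $X_2\setminus Q$, and *light* otherwise. Let $\lambda(v)$ be the sum of $\omega(u,v)$ over the light edges $\{u,v\}$, and let $M=\sum_v\lambda(v)$. Initially, each light edge runs from a transmitter to a receiver in at least one direction. By (2), $M\le2(1+\Delta)\Lambda$.

*Enlarging $Q$.* A round proceeds as follows. For $j=1,2$, start from $K_j=X_j\setminus Q$, and repeatedly delete from $K_j$ a node $v$ whose load from the current $K_j$ is less than $\lambda(\bar v)$. If more than $\mu/k$ nodes are deleted for some $j$, add the nodes deleted for one such $j$ to $Q$, update $\lambda$, and begin a new round. Otherwise, stop.

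Each edge that becomes light in an update has a deleted endpoint. Orient it towards the endpoint deleted first. The oriented weights total at most $\sum_{v\text{ deleted}}\lambda(\bar v)\le M$. By (2), an update therefore multiplies $M$ by at most $2+\Delta$. Each update moves more than $\mu/k$ of the $2\mu$ HD nodes into $Q$, so there are fewer than $2k$ updates. At the end,

$$M\le2\Lambda(2+\Delta)^{2k},$$

and the last round deletes at most $2\mu/k$ nodes in total.

*Three equilibria.* For $j=1,2$, let the nodes of $K_j$ transmit in HD, leave free the pairs with both nodes in $Q$, and silence all others. Take $v\in K_j$. Every possible interferer of $\bar v$ is joined to it by a light edge, while the load on $v$ is always at least $\lambda(\bar v)$. Hence

$$p(\bar v)\ge e^{-\lambda(\bar v)}\ge p(v),$$

and the profile is a MNE by Lemma 1. For the third equilibrium, leave free all pairs with at least one node in $Q$ and silence the rest.

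All edges at a node $v\in Q$ are light, so $p(v)\ge1-\lambda(v)$ in all three equilibria. Consequently, every pair that is not silenced obtains at least its nominal throughput minus $\lambda(A_i)+\lambda(B_i)$.

A pair with no node in $Q$ takes part in equilibria 1 and 2. A pair with exactly one node outside $Q$, lying in $X_j$, takes part in equilibria $j$ and 3. A pair inside $Q$ takes part in all three. The only exceptions come from the nodes deleted in the last round, each of which cancels one appearance of an HD pair. The three throughputs thus sum to at least

$$2(\mathcal T_0-4\Lambda-M)-2\mu/k .$$

Finally, $4\Lambda+M\le[8+4(2+\Delta)^{2k}]\varepsilon\mathcal T_0\le5(2+\Delta)^{2k}\varepsilon\mathcal T_0$. The best of the three equilibria therefore satisfies (6). The stated rate follows by taking $k=\lfloor\ln(1/\varepsilon)/(4\ln(2+\Delta))\rfloor$.

(b) For $0\le\ell\le m$, let $\mathcal N(\ell,m)$ have $\ell$ left pairs, $m$ middle pairs and $\ell$ right pairs, all with the same $h_i$. Cluster $C_1$ consists of the $A$ nodes of the left and middle pairs. Cluster $C_2$ consists of the $B$ nodes of the middle and right pairs.

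Set $\iota=1/m$ on edges inside a cluster, $\iota=e^{-1/m^2}$ on edges between the clusters, and $\iota=1$ elsewhere. Each outer (left or right) pair thus has one clustered node and one isolated node. If all pairs play $t_A$, every receiver has load at most $2/m$, so $\varepsilon\le2/m$.

Consider a MNE of $\mathcal N(m,m)$. Suppose first that an outer pair sometimes uses HD towards its clustered node. By Lemma 1(a), that node has $p=1$, so no clustered node of another pair ever transmits. The middle pairs are then silent, and $\mathcal T\le2m+1$.

Otherwise, every active outer pair transmits from its clustered node. Fix the actions of a slot, and count the expected receptions at $C_1$ and at the isolated left nodes. If no node of $C_1$ transmits, the left pairs are silent and the count is at most $m$. If some node of $C_1$ transmits, each other node of $C_1$ succeeds with probability at most $1/m$, and the count is at most $m+3$. The same argument applies to $C_2$ and the right pairs. Hence $\mathcal T\le2m+6$. ∎

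The reliability assumption cannot be dropped. Take six pairs with $\Delta=1$ and $\beta_i=1/2$, and set

$$\iota(B_i,B_j)=1,\qquad \iota(A_i,B_j)=\gamma_{ij},\qquad \iota(A_i,A_j)=0.999\,\gamma_{ij}.$$

Here $\gamma_{ij}$ is $0.999$ within $\{1,2\}$, $0.79$ within $\{3,\dots,6\}$, and $0.73$ between the two groups. If the first group plays $t_A$ and the second $t_B$, the throughput exceeds $3.04$.

The network is one-sided, and FD yields no more than $t_A$. Every MNE therefore has throughput at most

$$\max_{a\in\{0,1,2\},\ b\in\{0,\dots,4\}}\big(a\cdot0.73^{b}+b\cdot0.79^{b-1}\cdot0.73^{a}\big)=2 .$$

The worst-case PoD for $\Delta=1$ thus lies between $1.52$ and $3.86$.

### C. On Simpler Tariffs

So far the designer has set per-pair prices and selected the equilibrium. The next result, proved in the Appendix, shows that neither ability can be removed, but that two price levels suffice for the order $L$.

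*Theorem 4:* (a) For every $n\ge4$, there is a network with $n$ pairs, $\Delta=1$ and $\mathcal T^*\ge n-4$, in which every MNE has $\mathcal T\le8$ whenever all pairs face the same costs $(c_{hd},c_{fd})$.

(b) For every $n\ge2$, there is a network with $n$ pairs, $\Delta=1$ and $\mathcal T^*\ge n-2$, in which every tariff admits a MNE with $\mathcal T\le4$.

(c) Every network has a proportional tariff with all $c_{hd,i}\in\{1/2,1\}$ that admits a MNE with $\mathcal T\ge\mathcal T^*/(10^5L)$.

In (c), the pairs charged 1 stay silent. The scheme is therefore admission control combined with the price $\varphi/2$, which also arises in [1]. We have not optimised its constant.

## IV. CONCLUSIONS AND FUTURE WORK

In reciprocal FD Aloha networks with a common noise factor and per-pair tariffs, charging both HD directions equally costs the best equilibrium a worst-case factor $\Theta(1+\log\Delta)$. For fixed $\Delta$, the guaranteed fraction of a schedule with vanishing interference loss tends to exactly $2/3$. We have not determined the exact constant for $\Delta=1$ without the reliability assumption. Other open problems are guarantees for individual pairs and distributed procedures that reach the equilibria constructed here.

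## APPENDIX I
### Proof of Theorem 4

(a) Use $\mathcal N(1,m)$ with $m=n-2$, for which $\mathcal T^*\ge m-2$. The two outer pairs deliver at most 4 in total, so it suffices to bound the middle throughput by 4. This is immediate if at most one middle pair ever transmits. Otherwise, all clustered nodes have $p<1$, and there are two cases.

- Some middle pair uses HD. Then $c_{hd}<1$, so the outer pairs never wait. By Lemma 1(a), their clustered nodes always transmit. Every middle node then has $p\le1/m$, and the middle throughput is at most 2.
- No middle pair uses HD. In a slot where one of them is active, the nodes of all other middle pairs succeed with probability at most $1/m$. The middle throughput is at most $2+2$.

(b) Use $\mathcal N(0,n)$. Under any tariff, the game is invariant under exchanging $t_A$ and $t_B$ for all pairs. Every finite game has an equilibrium invariant under its symmetries [12, Thm. 2]. In such an equilibrium, both nodes of $\mathcal P_i$ transmit with the same probability $a_i$. Since $\iota\le1/2$ inside each cluster,

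$$\mathcal T\le4\sum_i\frac{a_i}2\prod_{j\ne i}\Big(1-\frac{a_j}2\Big)\le4 .$$

The last step holds because the sum is the probability that exactly one of $n$ independent events occurs.

(c) We use the following *thinning* fact. Suppose that nonnegative weights between distinct members of a set of $\nu$ pairs total at most $a\nu$, with $a\ge1$. Then there is a subset of at least $\nu/(16a)$ pairs within which each pair has incident weight at most $1/2$. To see this, keep each pair with probability $q=1/(8a)$ and delete the violators. Their expected number is at most $4q^2a\nu=q\nu/2$.

Restrict an optimal pure profile to its best class, and replace each FD link by its better direction. The resulting HD profile has throughput at least $\mathcal T^*/(2L)$. This throughput equals $\int_0^\infty e^{-s}\nu(s)\,ds$, where $\nu(s)$ counts the receivers with load at most $s$. Since $\int_0^\infty e^{-s}\max(1,s)\,ds<2$, some $s\ge1$ satisfies $\nu(s)\ge s\mathcal T^*/(4L)$.

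Among these $\nu(s)$ pairs, the weights between transmitters and receivers, counted in both directions, total at most $3s\nu(s)$. Thinning gives a set $S$ of at least $\mathcal T^*/(192L)$ pairs, with transmitters $X_1$ and receivers $X_2$, in which every node has load at most $1/2$ from the opposite side.

From each $X_j$, repeatedly delete a node whose load from the remaining nodes of $X_j$ is below $\ln2$. Call the result $K_j$. In what follows, admitted pairs have $c_{hd,i}=1/2$, while all others have $c_{hd,i}=1$ and wait.

Suppose that $|K_j|\ge|S|/3$ for some $j$. Admit the pairs of $K_j$ and let the nodes of $K_j$ transmit. Receivers have $p\ge e^{-1/2}>1/2$, and transmitters have $p\le1/2$. The chosen direction thus has positive utility and the reverse has nonpositive utility. The FD utility is $\beta_i$ times their sum, so this is an equilibrium. Its throughput is at least $|S|/6$.

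Otherwise, at least $|S|/3$ pairs had both nodes deleted. By (2) within a class, all weights among these pairs total at most $6\ln2+1/2<5$ per pair. Thinning leaves at least $|S|/240$ pairs whose nodes have load at most $1/2$ from one another. Admit these pairs and take any equilibrium among them.

Each admitted pair has positive utility from HD, so it never waits. It pays at least $1/2$ per slot, and hence delivers at least $1/2$. In both cases,

$$\mathcal T\ge|S|/480\ge\mathcal T^*/(10^5L).\qquad∎$$
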